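# On the existence of the $q$-entropy estimator of multivariate normal location and scatter

Claude

*Autonomous unpublished manuscript*

## Summary

The minimum $q$-entropy, or $\gamma$-divergence, estimator of a normal mean vector and covariance matrix must be defined as a local maximum of an unbounded criterion. We find the sample sizes $n$ at which such a maximum appears as the dimension $p$ grows. Whatever the data, there is none if $n\le(1-q)p^2/2$. For normal data, fixed $0<q<1$ and $n$ at most exponential in $p$, there is a sharp transition at $\log n\sim p(q-1-\log q)/2$. With probability tending to one, the criterion has no local maximum anywhere below this threshold, and has a consistent one above it. For normal data with $n=p^{\beta+o(1)}$, where $\beta>1$ and $\beta\ne3/2$, we obtain the critical value of $1-q$ with its exact constant.

*Some key words*: Curse of dimensionality; $\gamma$-divergence; Local maximum; Phase transition; $q$-entropy; Robustness.

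## 1. Introduction

Let $f_t$ be the $p$-variate normal density with parameter $t=(\mu,\Sigma)$, where $\Sigma$ is positive definite. For observations $X_1,\ldots,X_n$ and constants $0<q<1$ and $r=1-q$, consider

$$S_r(t)=\sum_{i=1}^n f_t(X_i)^r.\tag{1}$$

Ferrari & La Vecchia (2012) estimate the mean and covariance by $(\hat\mu,q^{-1}\hat\Sigma)$, where $(\hat\mu,\hat\Sigma)$ maximizes (1). Their aim is to obtain the robustness of minimum power divergence methods without a kernel density estimate, and hence without its curse of dimensionality. Because (1) is unbounded near singular matrices, they prescribe a local maximum. The justification is asymptotic in $n$ with $p$ fixed. It leaves open the question on which their aim depends: when $p$ is large, how many observations are needed before there is a local maximum to find?

We show that, for fixed $q$, the method does not escape the curse of dimensionality. For uncontaminated normal data the required sample size is exponential in $p$, and we find the exponent exactly. With a smaller exponent the estimator is undefined, outside an event of probability $\exp(-cp^2)$. Polynomial sample sizes therefore force $q$ towards 1, the maximum likelihood limit. For normal data with $n=p^{\beta+o(1)}$, the critical value of $r$ is $2n/p^2$ when $1<\beta<3/2$, and is an explicit multiple of $(p^{-1}\log p)^{1/2}$ when $\beta>3/2$.

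The nonexistence statements cover the whole parameter space, including ill-conditioned matrices and values far from the truth. This is the main difficulty, since (1) is not concave and has about $p^2/2$ parameters with which to adapt to the sample. Proofs are in the Appendix.

## 2. Stable roots and a bound valid for all data

Write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For given $t$, define

$$x_i=\Sigma^{-1/2}(X_i-\mu),\qquad \rho_i=|x_i|^2,\qquad w_i=e^{-r\rho_i/2}\Big/\sum_je^{-r\rho_j/2}.$$

Let $T(x)=\{x,\,2^{-1/2}(xx^{\rm T}-I)\}$. With the Frobenius inner product on symmetric matrices, this is a vector in $R^k$, where $k=p(p+3)/2$. It has mean zero and identity covariance when $x$ is standard normal. We call $t$ a *root* if it satisfies the first condition below, and a *stable root* if it satisfies both:

$$\sum_iw_iT(x_i)=0,\qquad K=\sum_iw_iT(x_i)T(x_i)^{\rm T}\preceq r^{-1}I.\tag{2}$$

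Roots are the fixed points of the reweighting algorithm, which replaces $t$ by the weighted mean and covariance of the data.

**Lemma 1.** *Every local maximizer of (1) is a stable root, and every root with $rK\prec I$ is a strict local maximizer. At a root, the Jacobian of the reweighting map is similar to $rK$. At a stable root,*

$$w_i(\rho_i^2+p)\le2/r,\qquad\sum_iw_i(\rho_i-p)^2\le2p/r,\qquad{\rm tr}\,K\ge k-p.\tag{3}$$

**Proposition 1** (Arbitrary data). *If $n\le rp^2/2$, then there is no stable root, whatever the observations.*

For example, with $p=100$ and $q=0{\cdot}9$, no dataset of 500 observations gives a local maximum.

## 3. Thresholds at the normal model

### 3·1. *Fixed tuning constant*

Throughout § 3 the observations are independent $N_p(\mu_0,\Sigma_0)$, with $\Sigma_0$ nonsingular, and $p\to\infty$. The error after calibration is

$${\rm err}(t)=|\Sigma_0^{-1/2}(\mu-\mu_0)|+\|q^{-1}\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|.$$

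Put $\alpha_q=(q-1-\log q)/2$.

**Theorem 1** (Exponential threshold). *Fix $0<q<1$ and $0<\alpha<\infty$. There is a constant $c=c(q,\alpha)>0$ with the following properties.*

(i) *If $\alpha<\alpha_q$ and $n\le e^{\alpha p}$, then for large $p$ the probability that a stable root exists is at most $\exp(-cp^2)$.*

(ii) *If $\alpha>\alpha_q$ and $p^{-1}\log n\to\alpha$, then with probability tending to one (1) has a strict local maximizer $\hat t$ with ${\rm err}(\hat t)\le e^{-cp}$.*

The quantity $p\alpha_q$ is the Kullback–Leibler divergence of the power-transformed law $N_p(\mu_0,q\Sigma_0)$ from the sampling law. At $t=(\mu_0,q\Sigma_0)$ the $w_i$ are importance weights between these laws, which explains (ii).

Part (i) needs a different idea, because failure of importance sampling at one parameter value does not exclude maxima elsewhere. By the trace bound in (3), the criterion is so flat near a stable root that approximate roots fill a set of volume about $q^{-k}$ or more, in suitable units. We show that, below the threshold, the expected volume of the relevant approximate roots is at most about $s^{-k}$ for some $s>q$.

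### 3·2. *Polynomial sample sizes*

**Theorem 2** (Critical tuning constant). *Let $n=p^{\beta+o(1)}$, with $\beta>1$ and $\beta\ne3/2$ fixed, and define*

$$r_c=\begin{cases}2n/p^2&(1<\beta<3/2),\\[2pt]2\{\beta^{1/2}-(3/2)^{1/2}\}(p^{-1}\log p)^{1/2}&(\beta>3/2).\end{cases}$$

*Let $r=\lambda r_c$, with $\lambda>0$ fixed. With probability tending to one:*

(i) *if $\lambda>1$, there is no stable root;*

(ii) *if $\lambda<1$, then (1) has a strict local maximizer $\hat t$ with ${\rm err}(\hat t)\le p^{-c}$, where $c=c(\beta,\lambda)>0$.*

In particular, the constant in Proposition 1 cannot be improved.

The mechanism can be described informally. An observation with weight $w_i$ shortens its own squared Mahalanobis distance by about $w_ip^2$, and so increases its own weight. With $u_i=rp^2w_i/2$, the estimating equations reduce approximately to

$$u_ie^{-u_i}\propto\exp\{-r|\Sigma_0^{-1/2}(X_i-\mu_0)|^2/2\},$$

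and stability requires $u_i\le1$. For $\beta<3/2$ all observations reach this limit together. For $\beta>3/2$ those nearest the centre reach it first. The estimator is thus destroyed by the observations it trusts most.

### 3·3. *Computation and selection of $q$*

Below the thresholds, every fixed point of the reweighting algorithm is linearly unstable, so a better starting value does not help. If (1) is maximized subject to bounds on the eigenvalues of $\Sigma$, one of the bounds must be active. When the covariance is estimated, a rule for selecting $q$, such as the min-max rule of Ferrari & La Vecchia (2012, § 3·3), therefore has to take existence into account.

To leading order, all three thresholds solve

$$(\log n)^{1/2}=\{\log(rp^2/2)\}^{1/2}+(p\alpha_q)^{1/2}.$$

We have not proved this formula for other growth rates of $n$. Nor do we claim that the local maximum is unique above the thresholds.

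## 4. Link with other work

### 4·1. *Related estimators*

Criterion (1) is equivalent to the $L_q$-likelihood of Ferrari & Yang (2010). After calibration it is the criterion of Jones et al. (2001) and Fujisawa & Eguchi (2008) with $\gamma=r/q$, and its estimating equations are those of Windham (1995). Our results therefore apply to these procedures for the normal model. They do not cover the density power divergence of Basu et al. (1998).

Existence of global optima for penalized $\gamma$-divergence criteria is studied in the preprint arXiv:2612.18593. For M-estimators of multivariate $t$ type, existence follows from conditions on the mass of subspaces (Kent & Tyler, 1991; Dümbgen et al., 2015). That theory does not extend to exponential weights. We know of no earlier threshold for local maxima of (1) in growing dimension.

### 4·2. *Related thresholds and methods*

The closest result in spirit is the existence threshold for logistic regression of Candès & Sur (2020), where the criterion is concave. Theorem 1(ii) rests on the principle that importance sampling needs a sample size exponential in the Kullback–Leibler divergence (Chatterjee & Diaconis, 2018). The largest weight behaves as in the random energy model of Derrida (1981), which Biroli & Mézard (2024) apply to kernel density estimates.

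Our volume argument is a smoothed counterpart of the Kac–Rice method, used for empirical risks with $n$ proportional to the dimension by Maillard et al. (2026) and Montanari & Saeed (2026). The proof of Theorem 2 uses a leave-one-out comparison, as in El Karoui et al. (2013). It also uses a restricted isometry theorem of Adamczak et al. (2011), which Fengler & Jung (2019) applied to quadratic features.

## Appendix

### A·1. *Preliminaries and proofs for § 2*

The positive constants $c$ and $C$ do not depend on $p$ or $n$, and may change between occurrences. In proving the theorems we take $p$ large and, by affine equivariance, $\mu_0=0$ and $\Sigma_0=I$. The standard normal density is $\phi$.

For standard normal $x$, hypercontractivity bounds the $L^j$ norm of $a\cdot T(x)$ by $Cj|a|$. Suppose instead that $x$ is uniform on a centred sphere of squared radius in $[p/2,2p]$, and that the matrix part of $a$ is traceless. The same bound then follows from Jensen's inequality, applied separately to the linear and quadratic parts. In this case $a\cdot T(x)$ has mean zero and variance at least $c|a|^2$.

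Substituting $x=\mu+\Sigma^{1/2}x'$ in $a\cdot T(x)$, with $a=(a_1,A_2)$, gives $a'\cdot T(x')$ plus a constant, where

$$a'=\{\Sigma^{1/2}(a_1+2^{1/2}A_2\mu),\ \Sigma^{1/2}A_2\Sigma^{1/2}\}.$$

Hence, when $|\mu|+\|\Sigma-I\|\le1/10$,

$$|a'-a|\le C(|\mu|+\|\Sigma-I\|)|a|.\tag{A1}$$

Given $t$ and small $h\in R^k$, let $t_h$ be the normal law under which $x=\Sigma^{-1/2}(X-\mu)$ has density $\phi(x)\exp\{h\cdot T(x)-\psi(h)\}$. Rotations of $x$ act orthogonally on $T(x)$, so (A1) gives

$$\nabla^2\psi(h)=I+O(|h|),\quad\nabla\psi(h)=h+O(|h|^2),\quad T\{x_i(t_h)\}=L_h[T\{x_i(t)\}-\nabla\psi(h)].\tag{A2}$$

Here $L_h$ has singular values $1+O(|h|)$, and the implied constants are absolute. Also,

$$r^{-1}\log\{S_r(t_h)/S_r(t)\}=r^{-1}\log\sum_iw_ie^{rh\cdot T(x_i)}-\psi(h).\tag{A3}$$

*Proof of Lemma* 1. At $h=0$ the gradient of (A3) is $\sum w_iT(x_i)$, and at a root its Hessian is $rK-I$. The reweighting map $h\mapsto h'$ is defined by $\nabla\psi(h')=\sum w_i(t_h)T(x_i)$, so it has derivative $rK$.

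Now $|T(x_i)|^2=(\rho_i^2+p)/2$, and (2) implies $w_i|T(x_i)|^2\le1/r$. The second bound in (3) holds because $(\rho_i-p)/(2p)^{1/2}$ is the component of $T(x_i)$ along a fixed unit vector. The third follows from $\sum w_i\rho_i=p$ and Jensen's inequality. □

*Proof of Proposition* 1. At a stable root, $p=\sum w_i\rho_i<(2/r)^{1/2}\sum w_i^{1/2}\le(2n/r)^{1/2}$. □

### A·2. *Proof of Theorem* 1(i)

Choose $q<s<s_1<1$ with $\alpha_{s_1}>\alpha$. Put $\epsilon=p^{-1/50}$ and $\epsilon_1=\epsilon\log p$. Let $\omega$ be the volume of a ball of radius $\epsilon$ in $R^k$, so that $|\log\omega|=O(k\log p)$. Let $d\Sigma$ be Lebesgue measure for the norm $2^{-1/2}\|\cdot\|_F$. With $b=\Sigma^{1/2}\mu$, the measure

$$d\pi(t)=(\det\Sigma)^{-(p+2)/2}d\mu\,d\Sigma=(\det\Sigma)^{-(p+3)/2}db\,d\Sigma$$

is affine invariant. In the coordinates $h=(h_1,H)$ around any $t$, its density is $\det(I-2^{1/2}H)^{-(p+2)/2}$, which is $e^{o(k)}$ for $|h|\le\epsilon_1$. On

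$$\Theta_0=\{t:\det\Sigma\ge s^p,\ {\rm tr}\,\Sigma+|\mu|^2\le p^4\}$$

we have $d\pi\le s^{-k}db\,d\Sigma$.

Call $\{i:|\rho_i-p|\le p^{2/3}\}$ the shell at $t$. Let $v_i$ be the weights $w_i$ restricted to the shell and renormalized. Let $\mathcal E(t)$ be the event that the shell is nonempty and

$$\Big|\sum v_iT(x_i)\Big|\le\epsilon\Big(1+\frac1{\log p}\Big),\qquad\sup_{|a|=1}\sum v_i|a\cdot T(x_i)|^{3/2}\le C_*,\qquad\sum v_i^2\le\frac{C_*}k.\tag{A4}$$

The constant $C_*$ is determined in Step 2.

*Step* 1: *location of stable roots.* By (3), the shell at a stable root has weight $1-o(1)$, and each of its members has weight at most $C/k$. It thus contains $j=\lceil ck\rceil$ observations. Their sample covariance $W$, with divisor $j$, satisfies ${\rm tr}(\Sigma^{-1}W)\le p+p^{2/3}$. Hence $\det W\le(1+p^{-1/3})^p\det\Sigma$.

For a fixed set of $j$ observations, $\det(jW)$ is a product of $p$ independent chi-squared variables, each with at least $j'=j-p$ degrees of freedom. Put $s'=s_1j/j'$. Markov's inequality for the moment of order $-j'(1-s')/2$, together with Stirling's formula, gives

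$${\rm pr}(\det W\le s_1^p)\le\exp\{-pj'\alpha_{s'}+O(p)\}.$$

There are at most $e^{\alpha pj}$ such sets. Moreover, a root has ${\rm tr}\,\Sigma+|\mu|^2\le\max_i|X_i|^2$, which exceeds $p^3$ with probability at most $\exp(-cp^3)$. So, outside an event of probability $\exp(-cp^3)$, every stable root satisfies $t_h\in\Theta_0$ for all $|h|\le\epsilon_1$.

*Step* 2: *a stable root generates a large volume.* We show that any stable root $t$ satisfies

$$\pi\{t_h:|h|\le\epsilon_1,\ \mathcal E(t_h)\text{ holds}\}\ge\omega q^{-k}e^{-o(k)}.\tag{A5}$$

Let $J=(1+1/\log p)I-rK$, and draw $h$ uniformly from $\{|Jh|\le\epsilon\}$. Then $|h|\le\epsilon_1$. By (3) and the arithmetic-geometric mean inequality, this ellipsoid has volume $\omega/\det J\ge\omega\{q+o(1)\}^{-k}$.

Write $T_i=T\{x_i(t)\}$ and $\xi_i=rh\cdot T_i$. If $\rho_i\le C_0p$, then $|T_i|\le Ck^{1/2}$, so $\xi_i$ is sub-Gaussian with scale $C\epsilon_1$. If $\rho_i>C_0p$, then $|\xi_i|\le\epsilon_1\rho_i$ and $w_i\le e^{-r(\rho_i-p)/2}$, because $\min_j\rho_j\le p$. For large $C_0$, the latter indices contribute at most $e^{-p}$ to $\sum w_ie^{4|\xi_i|}$. By Markov's inequality, on at least half of the ellipsoid,

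$$\sum w_i(e^{\xi_i}-1-\xi_i)^2\le C\epsilon_1^4,\qquad\sum w_ie^{4\xi_i}\le C.\tag{A6}$$

Fix such an $h$. Let $T_i'=T\{x_i(t_h)\}$, and let $\chi_i$ indicate the shell at $t_h$. By (2) and (A2), $\sum w_i(a\cdot T_i')^2\le C|a|^2$ for all $a$, and so $\sum w_i(1-\chi_i)\le Cp^{-1/3}$. Therefore

$$\chi_ie^{\xi_i}=1+\xi_i+\Delta_i,\qquad\Big(\sum w_i\Delta_i^2\Big)^{1/2}\le C(\epsilon_1^2+p^{-1/12})\le C\epsilon_1^2.$$

The shell weights at $t_h$ are $v_i=w_i\chi_ie^{\xi_i}/\{1+O(\epsilon_1^2)\}$. Stability and the Cauchy–Schwarz inequality give $|\sum w_i\Delta_iT_i|\le C\epsilon_1^2$. Hence

$$\sum v_iT_i-\nabla\psi(h)=-(I-rK)h+O(\epsilon_1^2).$$

As $|(I-rK)h|\le|Jh|\le\epsilon$, the first condition in (A4) follows from (A2). The second follows from (A6) and Hölder's inequality. For the third, $\chi_i=1$ implies $\rho_i(t)\ge p/2$, so $w_i\le C/k$ and (A6) applies again. This proves (A5).

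We shall prove that

$$\int_{\Theta_0}{\rm pr}\{\mathcal E(t)\}\,db\,d\Sigma\le\omega e^{o(k)}.\tag{A7}$$

Given (A7), Step 1, (A5) and Markov's inequality bound the probability of a stable root by $(q/s)^ke^{o(k)}+\exp(-cp^3)$, which is the assertion.

*Step* 3: *strongly anisotropic parameters.* Fix $t$, and put

$$A=\Sigma-p^{-1}({\rm tr}\,\Sigma)I,\qquad Q(x)=-x^{\rm T}Ax/2-b\cdot x=a\cdot T(x),$$

where $a=-(b,2^{-1/2}A)$. Given $\rho_1,\ldots,\rho_n$, the weights $v_i$ are fixed and the $x_i$ are independent. Each has density $e^Q/Z(\rho_i)$ relative to the uniform law on its sphere, where $Z(\rho)$ is the mean of $e^Q$ on $\{|x|^2=\rho\}$.

Since $Q$ is harmonic, $e^Q$ is subharmonic, so $Z$ is nondecreasing and at least 1. Put $\rho_-=p-p^{2/3}$ and $Z_-=Z(\rho_-)$. Under the uniform law on $\{|x|^2=\rho_-\}$, the moment bounds of § A·1 give ${\rm pr}(Q\ge c|a|)\ge c$. Thus

$$|a|\le C(1+\log Z_-).\tag{A8}$$

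Suppose that $\log Z_-\ge\log^2p$, so that $\tfrac12\log Z_-\ge c_1|a|>0$. Let $P$ be the $v$-weight of $\{i:Q(x_i)\le c_1|a|\}$. On $\mathcal E(t)$,

$$2\epsilon\ge|a|^{-1}\sum v_iQ(x_i)\ge c_1(1-P)-CP^{1/3},$$

so $P\ge c_2>0$. By (A4), indices with $v_i>C_1/k$ carry weight at most $c_2/2$ if $C_1$ is large.

Given the radii, the events $\{Q(x_i)\le\tfrac12\log Z_-\}$ for $i$ in the shell are independent, each with probability at most $Z_-^{-1/2}$. Apply Chernoff's bound to their indicators, with coefficients $kv_i/C_1\le1$. This gives

$${\rm pr}\{\mathcal E(t)\}\le(CZ_-^{-1/2})^{ck}\le\exp(-ck\log^2p).$$

The Lebesgue volume of $\Theta_0$ is at most $\exp(Ck\log p)$, so these parameters contribute $o(\omega)$ to (A7).

*Step* 4: *comparison with a normal sample.* Now let $\log Z_-<\log^2p$, so that $|a|\le C\log^2p$. Put $\eta=p^{-1/10}$.

First, $A\succeq-(1+\eta/2)I$. Otherwise $A$ has a unit eigenvector $u$ with eigenvalue $-\lambda_0<-1-\eta/2$. Under the uniform law, $U=(u\cdot x)^2/\rho_-$ is beta distributed with parameters $1/2$ and $(p-1)/2$, and

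$$E(Q\mid U)=\frac{\rho_-\lambda_0}2\Big(U-\frac{1-U}{p-1}\Big),\qquad{\rm pr}(U\ge\eta/4)\ge cp^{-1}(1-\eta/4)^{p/2}.$$

Jensen's inequality then gives $\log Z_-\ge c\eta^2p$, a contradiction.

Let $\vartheta=(1-\eta)^{1/2}$, and let $\nu$ be the law with density $\phi(x)e^{Q(\vartheta x)}/Z_\nu$. It is normal, with precision matrix

$$\Lambda=I+(1-\eta)A\succeq(\eta/2)I,\qquad{\rm tr}\,\Lambda=p.$$

Under $\nu$, the variable $|x|^2$ has mean $p+O(|a|^2\eta^{-2})$ and variance $O(p\eta^{-2})$. Chebyshev's inequality gives $\nu(\vartheta^2|x|^2>\rho_-)\le Cp^{-3/5}$. Monotonicity of $Z$ gives $\nu(\vartheta^2|x|^2\le\rho_-)\le Z_-/Z_\nu$. Hence $Z_\nu\le e^\eta Z_-$.

Draw $N=\lceil kp^{1/20}\rceil$ indices independently from $v$, and let $\hat v_i$ be their relative frequencies. For each distinct index drawn, take an independent $R_i^2\sim\chi^2_p$ and set $x_i'=R_ix_i/|x_i|$. Let $\hat W$ be the covariance matrix of the $x_i'$ under the weights $\hat v$. We claim that, given any data in $\mathcal E(t)$, with probability at least $1/2$,

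$$2^{-1/2}\|\hat W-I\|_F\le\epsilon'=\epsilon\Big(1+\frac2{\log p}\Big),\qquad\sum_{i:\hat v_i>0}|Q(x_i)-Q(\vartheta x_i')|\le C\eta N|a|.\tag{A9}$$

For the first inequality, let $\bar x_i=p^{1/2}x_i/|x_i|$. The vector $T(\bar x_i)$ is obtained from $T(x_i)$ by removing the trace and multiplying each of the two blocks by $1+O(p^{-1/3})$. By (A4),

$$\Big|\sum v_iT(\bar x_i)\Big|\le\epsilon(1+1/\log p)+Cp^{-1/3}.$$

Replacing $v$ by $\hat v$ adds an error of mean square at most $k/N\le p^{-1/20}$. Since $E\sum\hat v_i^2\le C/k$, replacing $\bar x_i$ by $x_i'$ changes the second moment matrix by an error of mean square at most $C/p$. The weighted mean of the $x_i'$ has mean square $O(\epsilon^2)$, so centring contributes $O(\epsilon^2)$ in expectation. All these errors are $o(\epsilon/\log p)$ in probability.

For the second inequality, with probability tending to one all the drawn indices satisfy $\vartheta x_i'=\{1+O(\eta)\}x_i$. Each summand is then at most $C\eta(|b\cdot x_i|+|x_i^{\rm T}Ax_i|)$. Condition (A4) and Markov's inequality complete the proof of (A9).

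Now condition only on the radii $\rho_i$ and the drawn indices. The distinct $x_i'$ are independent, with densities $\phi(x_i')e^{Q(x_i)}/Z(\rho_i)$, where $x_i=\rho_i^{1/2}x_i'/|x_i'|$. On (A9), their joint density is at most $\exp(C\eta N\log^2p)=e^{o(k)}$ times that of a sample from $\nu$. Consequently

$${\rm pr}\{\mathcal E(t)\}\le e^{o(k)}\sum_\Pi{\rm pr}\big(2^{-1/2}\|\Lambda^{-1/2}W_\Pi\Lambda^{-1/2}-I\|_F\le\epsilon'\big).\tag{A10}$$

Here $\Pi$ ranges over the $\exp\{O(N^{1/2})\}=e^{o(k)}$ partitions of the integer $N$. The matrix $W_\Pi$ is the covariance of independent standard normal vectors under the weights $\Pi/N$, and its law does not depend on $t$.

*Step* 5: *integration.* Fix a value $W$ of $W_\Pi$. Let $\mathcal L$ be the set of positive definite $\Lambda$ of trace $p$ that satisfy the inequality in (A10). It is empty if $W$ is singular. The matrices $(1+\tau)\Lambda$, with $\Lambda\in\mathcal L$ and $0\le\tau\le1/p$, have determinant at most $e$. They satisfy the same inequality with radius $\epsilon\{1+o(1)\}$.

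The measure $(\det\Lambda)^{-(p+1)/2}d\Lambda$ is invariant under congruence and inversion. So the set of all matrices satisfying that inequality has the measure of a ball of radius $\epsilon\{1+o(1)\}$ about $I$, namely $\omega e^{o(k)}$. It follows that $\mathcal L$ has area at most $\omega e^{o(k)}$ in its hyperplane.

Passing from $\Lambda$ to $A$ multiplies area by at most $(1-\eta)^{-k}=e^{o(k)}$. The remaining $p+1$ coordinates, $b$ and ${\rm tr}\,\Sigma$, contribute a factor $\exp\{O(p\log p)\}=e^{o(k)}$ on $\Theta_0$. Integrating (A10) by Fubini's theorem proves (A7). □

### A·3. *Proof of Theorem* 1(ii)

At $t=(0,qI)$ the weights are proportional to $L(x_i)$, where $L(x)=q^{-p/2}e^{-r|x|^2/2}$ is the density of $N_p(0,I)$ relative to the law of $x_i$. For small $\delta>0$ and any monomial $g$ of degree at most four,

$$E|Lg|^{1+\delta}\le Cq^{-p\delta/2}(1+\delta r)^{-p/2}=C\exp[p\delta\{\alpha_q+O(\delta)\}].$$

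For independent centred variables and $0<\delta\le1$, one has $E|\sum Y_i|^{1+\delta}\le2\sum E|Y_i|^{1+\delta}$ (von Bahr & Esseen, 1965). Take $\delta$ small and apply a union bound over the monomials. With probability tending to one,

$$\Big|\sum w_iT(x_i)\Big|+\|K-I\|\le e^{-cp},\qquad\max_i|T(x_i)|\le Cp.$$

On $\{|h|\le p^{-2}\}$ all weights then change by factors $1+o(1)$. The Hessian of (A3) is thus at most $\{r-1+o(1)\}I\preceq-(q/2)I$ on this ball. Its gradient at zero is exponentially small, so (A3) has a strict local maximizer with $|h|\le Ce^{-cp}$. □

### A·4. *Auxiliary results for Theorem* 2

The case $\beta<3/2$, $\lambda>1$ is Proposition 1, and we exclude it from now on. Put $m=rp^2/2$. Then $r\le p^{-c}$ and $p^{1+c}\le m\le n$. Define

$$y_i=(1,X_i^{\rm T})^{\rm T},\quad T_i=T(X_i),\quad T[\delta]=\sum\delta_iT_i,\quad M(\delta)=I+\sum\delta_i(y_iy_i^{\rm T}-I).$$

Let $|\cdot|_1$ and $|\cdot|_\infty$ be the usual norms on $R^n$. Put $\|\delta\|_m=m^{1/2}|\delta|+|\delta|_1$, with dual norm $\|\cdot\|_*$. Testing against sign vectors with at most $m$ nonzero entries gives

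$$\|f\|_*\le m^{-1/2}|f|,\qquad|f|_\infty\le2m^{1/2}\|f\|_*,\qquad\#\{i:|f_i|>s\}\le4m\|f\|_*^2/s^2,\tag{A11}$$

the last whenever its right-hand side is at most $m/2$.

With probability tending to one, the following statements hold simultaneously.

(F1) $\max_i\big||X_i|^2-p\big|\le C(p\log p)^{1/2}$.

(F2) For all $\delta$ and $\delta'$, we have $|rT[\delta]\cdot T[\delta']-m\,\delta\cdot\delta'|\le p^{-c}\|\delta\|_m\|\delta'\|_m$. In particular, $r|T[\delta]|^2\le2\|\delta\|_m^2$.

(F3) For all $\delta$, we have $\|M(\delta)-I\|\le Cp|\delta|_\infty+C|\delta|_1\log p$.

(F4) If $v_i$ is a nonincreasing function of $|X_i|$, with $0\le v_i\le2/m$ and $\sum v_i\le2$, then $\|M(v)-I\|\le p^{-c}$.

Statement (F1) is a chi-squared tail bound. For (F2) we use the following result of Adamczak et al. (2011, § 3). Let $Y_1,\ldots,Y_n\in R^k$ be independent, with uniformly subexponential one-dimensional projections. Let $s\le\min(n,k)$ and $0<\theta<1$. Outside an event of probability

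$$C\exp(-cs^{1/2})+2\,{\rm pr}\big(\max_i\big||Y_i|^2/k-1\big|\ge\theta\big),$$

all $\delta$ with at most $s$ nonzero entries satisfy

$$\Big|k^{-1}\big|\textstyle\sum\delta_iY_i\big|^2-|\delta|^2\Big|\le\{C(s/k)^{1/2}\log(enk^{1/2}s^{-3/2})+\theta\}|\delta|^2.$$

Take $Y_i=T_i$, $s=\min(2\lceil m\rceil,n)$ and $\theta=p^{-1/3}$. Split any $\delta$, in decreasing order of its absolute entries, into blocks of size $\lceil m\rceil$. Their Euclidean norms sum to at most $m^{-1/2}\|\delta\|_m$. Polarization and $rk=m(1+3/p)$ give (F2).

For (F3), the Gaussian singular value bound and a union bound give $\|\sum_{i\in B}y_iy_i^{\rm T}\|\le Cp$ for all sets $B$ of size at most $\lceil p/\log p\rceil$. Now take convex combinations.

For (F4), condition on the radii $|X_i|$. The matrix Bernstein inequality (Tropp, 2012) bounds the norm of the sum of $y_iy_i^{\rm T}-I$ over the $j$ smallest radii by $C\{(pj)^{1/2}+p+jp^{-1/2}\}\log p$, for all $j$. The vector $v$ is a combination of the indicators of these sets, with coefficients $c_j\ge0$ satisfying $\sum c_j\le2/m$ and $\sum jc_j\le2$. The Cauchy–Schwarz inequality gives (F4).

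*The equations in terms of weights.* For a symmetric matrix $H$ and $y=(1,x^{\rm T})^{\rm T}$, write $y^{\rm T}Hy/2=P(H)\cdot T(x)+{\rm constant}$. Then $|P(H)|\le2^{-1/2}\|H\|_F$ and $P\{M(\delta)-I\}=T[\delta]$. Also $\|M(\delta)-I\|_F=2^{1/2}|T[\delta]|$. Put

$$e_i=-r|X_i|^2/2,\qquad\theta(w)=P\{I-M(w)^{-1}\},\qquad b_i(w)=r\,\theta(w)\cdot T_i-mw_i.$$

For a probability vector $w$, the quantity $y_i^{\rm T}M(w)^{-1}y_i-1$ is the squared Mahalanobis distance of $X_i$ under the $w$-weighted mean and covariance. So $w$ is the weight vector of a root if and only if $u_i=mw_i$ satisfies, for some $\tau$,

$$\log u_i-u_i=e_i+b_i(w)+\tau\qquad(i=1,\ldots,n).\tag{A12}$$

Write $M=M(w)$ and $M'=M(w')$, and suppose that $\|M-I\|$ and $\|M'-I\|$ are at most $p^{-c}$. The identity $M'^{-1}-M^{-1}=M'^{-1}(M-M')M^{-1}$ gives

$$|\theta(w)-\theta(w')-T[w-w']|\le p^{-c}|T[w-w']|.$$

By (F2),

$$\|b(w)-b(w')\|_*\le p^{-c}\|w-w'\|_m.\tag{A13}$$

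This includes $w'=0$, for which $b(0)=0$.

*A regularized system.* Fix $u_0\in(\lambda,1)$ if $\beta<3/2$, and $u_0=1/2$ otherwise. On $(0,2)$ define

$$g(u)=\log u-\min(u,u_0)+(u-1)_+/(2-u).$$

It maps onto $R$, and $g(u)-(1-u_0)\log u$ is nondecreasing. For $f\in R^n$, let $V(f)$ be the unique probability vector $w$ for which $g(mw_i)-e_i-f_i$ is constant in $i$. If $w=V(f)$, $w'=V(f')$ and $\delta=w-w'$, then

$$\delta\cdot(f-f')\ge(1-u_0)\sum\delta_i^2/(w_i+w_i')\ge c\|\delta\|_m^2.$$

Therefore

$$\|V(f)-V(f')\|_m\le C\|f-f'\|_*.\tag{A14}$$

**Lemma A1.** *With probability tending to one there is a vector $w^*=V\{b(w^*)\}$ with $\|M(w^*)-I\|\le p^{-c}$ and $|b(w^*)|_\infty\le p^{-c}$.*

*Proof.* Let $v=V(0)$. By (F4) and (A13), there is a fixed $c_0>0$ such that $\|b(v)\|_*+m^{-1/2}\le p^{-2c_0}$. Let $\mathcal W$ consist of the probability vectors with entries at most $2/m$ and $\|w-v\|_m\le p^{-c_0}$.

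A superscript $-i$ means that coordinate $i$ is set to zero. By (F3) and (F4), inequality (A13) applies to all the vectors $w$ and $w^{-i}$ with $w\in\mathcal W$. With (A14), this shows that

$$w\mapsto V\{b(w)\},\qquad w\mapsto V[\{b(w^{-i})\}^{-i}]$$

are contractions of $\mathcal W$ into itself. Call their fixed points $w^*$ and $w^\circ$, and let $\tilde w=(w^\circ)^{-i}$.

The iterates of the second map, started from $v$, do not involve the direction of $X_i$. Define $\theta(\tilde w)$ through their limit, taking it to be zero if the limit or $M(\tilde w)^{-1}$ does not exist. Conditionally on the radii and the other directions, § A·1 and (F1) give $|\theta(\tilde w)\cdot T_i|\le|\theta(\tilde w)|\log^2p$, except with probability $\exp(-c\log^2p)$. This therefore holds for all $i$ at once, with probability tending to one. Since $\tilde w_i=0$, and $|\theta(\tilde w)|\le Cr^{-1/2}$ by (F2), we obtain $|b_i(\tilde w)|\le p^{-c}$.

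By (A11), (A13) and (A14),

$$\|w^*-\tilde w\|_m\le Cm^{-1/2}+p^{-c}\|w^*-\tilde w\|_m+Cm^{-1/2}|b_i(\tilde w)|,$$

so $\|w^*-\tilde w\|_m\le Cm^{-1/2}$. Using (A13) and (A11) again gives $|b_i(w^*)-b_i(\tilde w)|\le p^{-c}$. □

**Lemma A2.** *Let $\beta>3/2$ and $w_i^0=\exp(e_i)/\sum_j\exp(e_j)$. In probability, $m|w^0|_\infty$ tends to zero if $\lambda<1$ and to infinity if $\lambda>1$.*

*Proof.* Put $\zeta_i=(p-|X_i|^2)/\{2(p\log n)^{1/2}\}$. Chi-squared moderate deviations give ${\rm pr}(\zeta_i>x)=n^{-x^2+o(1)}$ for fixed $x\ge0$. With probability tending to one, the number of $\zeta_i>x$ is therefore $n^{1-x^2+o(1)}$ for $x<1$, and zero for $x>1$.

Up to a common constant, $e_i=2\{\kappa+o(1)\}\zeta_i\log n$, where $\kappa=\lambda[1-\{3/(2\beta)\}^{1/2}]$. Dividing $[0,1]$ into short intervals yields

$$\frac{\log|w^0|_\infty}{\log n}\to2\kappa-\max_{0\le x\le1}(1-x^2+2\kappa x)=-(1-\kappa)_+^2.$$

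Finally, $\log m/\log n\to3/(2\beta)$. □

### A·5. *Proof of Theorem* 2(ii)

If $\beta<3/2$, then $\max_ie_i-\min_ie_i=o(1)$ by (F1). So $mV(0)_i\to\lambda<u_0$ uniformly.

If $\beta>3/2$, then $m|w^0|_\infty=o(1)$ by Lemma A2. The numbers $g^{-1}\{\log(mw^0_i)\}$ are then uniformly $o(1)$ and sum to at least $m$. Hence $m|V(0)|_\infty=o(1)$.

The normalizing constants of $V(0)$ and $w^*$ differ by at most $|b(w^*)|_\infty$. In both cases, therefore, $mw_i^*<u_0$ for all $i$. Thus $w^*$ solves (A12) and defines a root $\hat t$. By Lemma A1, ${\rm err}(\hat t)\le p^{-c}$.

For a unit vector $a$, put $\delta_i=w_i^*a\cdot T_i$ and $D=\sum w_i^*(a\cdot T_i)^2=\sum\delta_i^2/w_i^*$. By (F2),

$$rD^2\le r|T[\delta]|^2\le m|\delta|^2+p^{-c}\|\delta\|_m^2\le\{u_0+o(1)\}D.$$

With (A1), this gives $rK\preceq\{u_0+o(1)\}I\prec I$ at $\hat t$. Lemma 1 completes the proof. □

### A·6. *Proof of Theorem* 2(i)

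Here $\beta>3/2$, so $r\asymp(p^{-1}\log p)^{1/2}$ and $m=p^{3/2+o(1)}$.

We need one further standard fact. Consider a class of sets defined by a bounded number of polynomial inequalities of bounded degree in $D$ real parameters. Its Vapnik–Chervonenkis dimension is $O(D)$ (Goldberg & Jerrum, 1995). With probability tending to one, uniformly over the class, the observed and expected numbers of observations in a set are each at most twice the other plus $CD\log n$ (Boucheron et al., 2005, Theorem 5.1). We call this the counting bound.

Let $F(x)=\#\{i:e_i>x\}$. The logarithm of the $\chi^2_p$ density has derivative at most $Cr$ on $[p-C(p\log p)^{1/2},\infty)$. Hence ${\rm pr}(e_i>x-3)\le C\,{\rm pr}(e_i>x)+1/n$, and the counting bound gives

$$F(x-3)\le CF(x)+C\log p\qquad(x\in R).\tag{A15}$$

On the intersection of the events introduced so far and those of the counting bounds used below, suppose that a stable root $(\mu,\Sigma)$ exists. Let $w$ be its weights, and put $M=M(w)$ and $u=mw$. Steps 1–4 show that $M$ is close to $I$, and Step 5 gives a contradiction.

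*Step* 1: *the weights.* By (F1) and (F3),

$$1+\rho_i\ge|y_i|^2/\|M\|\ge cp/(p|w|_\infty+\log p).$$

If $p|w|_\infty\ge\log p$, then (3) at the largest weight gives $|w|_\infty\ge cr$. This is impossible, since (3) also gives $|w|_\infty\le2/(rp)=o(r)$. Therefore $\|M\|\le C\log p$, and (3) yields $|u|_\infty\le C\log^2p$.

Indices with $u_i>3/2$ have $\rho_i^2\le2p^2/3$, so by (3) their total weight is at most $C/(rp)$. It follows that

$$\|w\|_m\le3,\qquad\|M-I\|_F\le Cr^{-1/2},\qquad|\mu|^2\le C\log p.$$

*Step* 2: *most eigenvalues.* Put $\ell=\lceil p^{1/10}\rceil$. By § A·1 and the counting bound, for every orthogonal projection $\Pi$ of rank $\ell$, at most $Cp\ell\log p$ observations have $\big||\Pi y_i|^2-\ell\big|>\ell^{1/2}\log^2p$. Their total weight is at most $p^{-2/5+o(1)}$. By (F3), so is the norm of their contribution to $M$. Hence

$$|\ell^{-1}{\rm tr}(\Pi M)-1|\le p^{-1/20+o(1)}.$$

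Taking $\Pi$ to project on the extreme eigenvectors shows that all but $2\ell$ eigenvalues of $M$ lie within $p^{-1/20+o(1)}$ of 1. By interlacing, at most $\ell+1$ eigenvalues of $\Sigma$ are below $1/2$.

*Step* 3: *the smallest eigenvalue.* Suppose that $\Sigma$ has an eigenvalue $\sigma^2<1/2$, with unit eigenvector $z$. Write $\Sigma^{-1}=I+B+H$, where $B$ is the part of $\Sigma^{-1}-I$ belonging to eigenvalues of $\Sigma$ below $1/2$. Then $B\succeq0$ has rank at most $\ell+1$, while $\|H\|\le1$ and $\|H\|_F\le Cr^{-1/2}$. So $w_i=G(X_i)\exp(f_i)$, where

$$G(x)\propto\exp[-r\{|x|^2+(x-\mu)^{\rm T}B(x-\mu)\}/2],\qquad f_i=ra\cdot T_i,\qquad|a|\le Cr^{-1/2}.$$

By (F2), $\|f\|_*\le C$. By (A11), $|f_i|\le C$ except at $m/10$ indices or fewer, and these have total weight at most $0{\cdot}15+o(1)$.

Put $\bar G=\min(G,1/m)$, and let $A_R=\{x:|z\cdot(x-\mu)|\le R\sigma\}$. Chebyshev's inequality shows that $A_2$ has $w$-weight at least $3/4$. Discarding the exceptional indices and those with $u_i>3/2$ gives

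$$\sum_i\bar G(X_i)1(X_i\in A_2)\ge c,\qquad\sum_i\bar G(X_i)\le C.$$

Apply the counting bound to the level sets of $G$ and their intersections with $A_2$, and integrate over levels in $(0,1/m)$. The additive error is $O(p\ell m^{-1}\log p)=o(1)$, so

$$n\int_{A_2}\bar G\phi\ge c,\qquad n\int\bar G\phi\le C.$$

Let $R=\min[r^{-1/2},\{\sigma(1+|\mu|)\}^{-1}]$. If $R\ge2$, then $\bar G\phi$ varies by a bounded factor along each line parallel to $z$ within $A_R$. Hence $\int\bar G\phi\ge cR\int_{A_2}\bar G\phi$, which forces $R\le C$. Thus $\sigma^{-1}\le C(1+|\mu|)$, and $\|M^{-1}\|\le C\log^2p$.

*Step* 4: *all eigenvalues.* We have $(M-I)-(I-M^{-1})=M^{-1}(M-I)^2$. By Steps 1–3, its Frobenius norm is at most

$$p^{o(1)}(\ell^{1/2}+p^{-1/20}r^{-1/2})\le p^{-c}r^{-1/2}.$$

With (F2), this gives $\|b(w)\|_*\le p^{-2c_1}$ for some $c_1>0$. By (A11), the set $\mathcal B_0=\{i:|b_i(w)|>p^{-c_1}\}$ has at most $4mp^{-2c_1}$ elements.

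Since $\log u-u\le-1$, equation (A12) implies $F(-\tau)\le\#\mathcal B_0$. Let $\mathcal S=\{i:u_i>1/2\}$. An index of $\mathcal S$ with $u_i\le3/2$ and $|b_i(w)|\le1$ has $e_i+\tau>-3$. By (A15) and Step 1, $\#(\mathcal S\cup\mathcal B_0)\le mp^{-c}$.

Put $v_i=g^{-1}(e_i+\tau)/m$. Outside $\mathcal S\cup\mathcal B_0$, equation (A12) gives $|\log(w_i/v_i)|\le2p^{-c_1}$. On that set, both vectors have entries at most $Cm^{-1}\log^2p$. Hence $|w-v|_1\le p^{-c}$, and (F3) and (F4) give $\|M-I\|\le p^{-c}$. In particular $\rho_i=p\{1+o(1)\}$ uniformly, so (3) gives $u_i\le3/2$ for all $i$.

*Step* 5: *the central observations.* By (A12), $w=V\{b(w)+d\}$, where $d_i=g(u_i)-\log u_i+u_i$ is bounded and vanishes outside $\mathcal S$. Thus $\|d\|_*\le C(\#\mathcal S/m)^{1/2}$. Comparing $w$ with $w^*$ through (A13) and (A14) gives

$$\|w-w^*\|_m\le C(\#\mathcal S/m)^{1/2},\qquad\|b(w)-b(w^*)\|_*\le p^{-c}(\#\mathcal S/m)^{1/2}.$$

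Let $\mathcal B=\{i:|b_i(w)|>1\}$. By Lemma A1 and (A11), $\#\mathcal B\le p^{-c}\#\mathcal S$. As in Step 4, $F(-\tau)\le\#\mathcal B$ and

$$\#\mathcal S\le\#\mathcal B+F(-\tau-3)\le C\,\#\mathcal B+C\log p.$$

These inequalities force $\#\mathcal B<1$, so $\mathcal B$ is empty. Equation (A12) now shows that every $w_i$ is within a constant factor of $w_i^0$. Hence $m|w^0|_\infty\le C$, which contradicts Lemma A2 when $\lambda>1$. □
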